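# The Delaunay Triangulation and Worst-Case Interpolation Error: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Omohundro showed that, among all triangulations of a finite set of samples in $\Re^k$, the Delaunay triangulation minimizes the worst-case error of piecewise-linear interpolation at every point of the convex hull. The worst case is taken over functions whose second derivative along every line obeys a fixed bound. This note proves the theorem in a few lines from the signs of one quadratic function. The only tools are the second-derivative test for convexity and the fact that a convex function lies below its linear interpolant. The same quadratic gives the exact excess error of any other triangulation.

## Introduction

A function known at finitely many points can be estimated between them by triangulating the points and interpolating linearly on each simplex. The estimate depends on the triangulation. The main theorem of [Omohundro, 1989] says that, for functions with a given bound on their second derivatives, no triangulation has a smaller worst-case error than the Delaunay triangulation at any point of the convex hull. The original proof has five lemmas. They include comparison estimates on intervals, inductions on dimension, and an exchange argument for simplices.

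Shorter proofs follow from later work, in two stages. The first stage computes the worst-case error on a simplex, which is a weighted sum of squared distances to the vertices. The sharp bound is in [Waldron, 1998], and a brief derivation by Taylor expansion is in [Luxen, 2026, Section 8.2]. The second stage is the theorem of [Rajan, 1994] that a Delaunay simplex minimizes this sum. It can be proved by lifting the samples to a paraboloid [Edelsbrunner and Seidel, 1986] or by linear programming duality [Pagès and Wilbertz, 2010]. Related optimality results for general nonnegative weights that reproduce affine functions appear in [Guessab, 2013] and, by way of the paraboloid, in [Opocher, 2026].

The proof given here needs neither the sum of squared distances nor the lifting. It uses a multiple of the classical *power* of a point with respect to a Delaunay sphere. This one function both bounds every Delaunay error and is an example on which every competing triangulation does at least as badly.

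The ingredients are known. Up to sign, the function is the worst-case error function of Omohundro's Lemmas 4 and 5. It is also, up to scale, the height of the paraboloid above the plane of a lifted simplex. Bounding an error by making a quadratic plus or minus $f$ convex is a standard device; for error estimates of this kind see [Guessab and Schmeisser, 2005], which I cite from memory. The contribution is to apply that device to this particular quadratic, after which no calculation remains.

The next section fixes the definitions. The section after it proves the theorem and compares the proof with the shortest earlier arguments I know. The last section finds the exact errors and the cases of equality.

## Basic Concepts

Let $P\subset\Re^k$ be a finite set of *samples* whose convex hull $H$ has dimension $k$. A *triangulation* $T$ is a collection of $k$-simplices with vertices in $P$ and union $H$, any two of which are disjoint or meet in a common face. Each $y\in H$ is a convex combination $\sum_i\lambda_iv_i$ of the vertices of a simplex of $T$ containing it. The *interpolant* of a function $f$ is

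$$f_T(y)=\sum_i\lambda_if(v_i).$$

Thus $f_T(y)$ is an average of sample values, with weights that do not depend on $f$.

The vertices of a $k$-simplex lie on a unique sphere. The simplex is *Delaunay* if no sample lies strictly inside that sphere, and a triangulation is *Delaunay* if all its simplices are. General position is not assumed. If there are several Delaunay triangulations, the results hold for each.

A function $g$ is *convex* if on every segment its graph lies on or below the chord. This condition concerns one line at a time, so it holds whenever $g$ has a nonnegative second derivative along every line. Iterating the chord inequality gives Jensen's inequality $g(\sum_i\lambda_iv_i)\le\sum_i\lambda_ig(v_i)$. In the present notation,

$$g(y)\le g_T(y)\qquad\text{for every convex } g. \tag{EQ 1}$$

## Optimality from a Single Quadratic

Fix $C>0$. Let $F_C$ consist of the functions $f:\Re^k\to\Re$ whose restriction to each line, parameterized by distance, is twice differentiable with $|f''|\le 2C$. The worst-case error of $T$ at $y$ is

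$$E_T(y)=\sup_{f\in F_C}|f_T(y)-f(y)|.$$

Theorem 2 will show that the supremum is a maximum. Requiring $|f''|<2C$ instead gives the same supremum, since $f$ may be multiplied by a factor just below $1$.

**Theorem 1** [Omohundro, 1989]. Let $D$ be a Delaunay triangulation of $P$ and let $T$ be any triangulation of $P$. Then, for the class $F_C$,

$$E_D(y)\le E_T(y)\qquad\text{at every } y\in H. \tag{EQ 2}$$

**Proof.** Take a simplex of $D$ containing $y$, let its sphere have center $c$ and radius $R$, and put

$$q(x)=C\left(|x-c|^2-R^2\right).$$

This function is zero at the vertices of the simplex and nonnegative at every sample, so $q_D(y)=0\le q_T(y)$.

Along every line $q''=2C$. Hence $q\in F_C$, and for each $f\in F_C$ both $q+f$ and $q-f$ are convex. Applying (EQ 1) to them over $D$ gives $q(y)\pm f(y)\le\pm f_D(y)$. Therefore

$$|f_D(y)-f(y)|\;\le\;-q(y)\;\le\;q_T(y)-q(y)\;\le\;E_T(y). \tag{EQ 3}$$

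Q.E.D.

For comparison, the two-stage proof, reduced to its essentials, has four steps.

1. Expand $f$ about $y$ toward each vertex, average the expansions, and cancel the gradient terms. This gives $|f_T(y)-f(y)|\le C\sum_i\lambda_i|v_i-y|^2$.
2. Check that $C|x-y|^2$ attains this bound.
3. Prove the identity $\sum_i\lambda_i|v_i-y|^2=\sum_i\lambda_i|v_i-c|^2-|y-c|^2$ and apply it to both triangulations.
4. Compare the two results using the empty sphere.

In (EQ 3), the first inequality replaces step 1 and the second is step 4. Steps 2 and 3 require no work, because the bound already has the form of the error of a member of $F_C$. Step 1 also needs the directional derivatives of $f$ at $y$ to be linear in the direction. Since $F_C$ is defined only along lines, that takes an extra hypothesis or an extra argument. The proof above uses no gradient.

One can instead apply the convexity device to $C|x|^2$. That avoids the gradient too, but it leaves the second stage to be proved: one must still show that $D$ gives the lowest interpolant of $|x|^2$, by converting empty spheres into supporting planes. With $q$, this stage is the statement that an average of nonnegative numbers is nonnegative.

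## Exact Error of a Given Triangulation

Nothing in this section is needed for (EQ 2). It shows when that inequality is strict.

**Theorem 2.** Let $D$, $T$ and $y$ be as in Theorem 1, and let $c$, $R$ and $q$ be as in its proof.

(a) The function $q$ attains both $E_D(y)$ and $E_T(y)$, and

$$E_D(y)=C\left(R^2-|y-c|^2\right)\le CR^2,\qquad E_T(y)-E_D(y)=q_T(y). \tag{EQ 4}$$

(b) Equality holds in (EQ 2) exactly when every vertex to which $T$ gives positive weight at $y$ lies on the sphere $|x-c|=R$. In particular, the inequality is strict at every interior point of every non-Delaunay simplex of $T$.

**Proof.** (a) Applying (EQ 1) to $q\pm f$ over $T$ gives

$$|f_T(y)-f(y)|\le q_T(y)-q(y)\qquad\text{for all } f\in F_C,$$

with equality for $f=q$. So $E_T(y)=q_T(y)-q(y)$. The case $T=D$ gives $E_D(y)=-q(y)$, and (EQ 4) follows.

(b) The excess $q_T(y)=\sum_i\lambda_iq(v_i)$ is a sum of nonnegative terms. It vanishes exactly when $q(v_i)=0$ for every $i$ with $\lambda_i>0$. If $y$ is interior to a simplex of $T$, all $k+1$ weights are positive. Equality then puts every vertex of that simplex on a sphere with no sample inside, so the simplex is Delaunay. Q.E.D.

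Thus a triangulation of $P$ minimizes the worst-case error over $F_C$ at every point of $H$ if and only if it is Delaunay.

The worst-case errors are unchanged for maps $f:\Re^k\to\Re^m$ with $|f''|\le 2C$ along every line, when derivatives and errors are measured in the Euclidean norm. For each unit vector $u\in\Re^m$ the function $u\cdot f$ belongs to $F_C$, so $|f_T(y)-f(y)|\le E_T(y)$. The map $x\mapsto q(x)u$ attains this bound. Theorem 1 therefore holds for these maps as well.
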